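# TAIL EXPANSIONS BEYOND ALL ORDERS FOR COMPOUND SUMS WITH ANALYTIC LIGHT SUBEXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a compound sum of nonnegative light subexponential variables whose number has an exponential moment. Its tail has an asymptotic series in the derivatives of the tail $\bar F$ of the summands. This series describes a single big jump, and it diverges in the standard examples. For a class of analytic hazard rates which includes the Weibull and lognormal ones, we find where to stop the series and compute the remainder, which is of order $\bar F(t/2)^2$ up to an explicit slowly varying factor. When the density is ultimately $e^{-t^\alpha}$ times a finite sum of powers, $0<\alpha<1$, we sum the series. Its Borel transform has a singularity at $j^{1-\alpha}$ for each possible number $j\ge2$ of big jumps. An explicit universal average of its analytic continuations recovers the tail up to $O(e^{-ct})$.

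**Keywords:** asymptotic expansion, compound sum, subexponential distributions, optimal truncation, Borel summation, resurgence.

## 1. Introduction.

This paper studies the full asymptotic series for the tail of a compound sum: where it should be stopped, and how it can be summed. Let $X_i$, $i\ge1$, be independent with common distribution $F$ and tail $\bar F=1-F$. Put $S_n=X_1+\dots+X_n$, and let $G$ be the distribution of $S_N$, where $N$ is a nonnegative random integer independent of the summands. For light subexponential $F$ with a smooth hazard rate $h$, Barbe, McCormick and Zhang (2007) proved that, for fixed $k$,

$$\bar G=T_0+\dots+T_k+o(h^k\bar F),\qquad T_k=\frac{(-1)^k}{k!}\,E(NS_{N-1}^k)\,\bar F^{(k)}.\tag{1.1}$$

The first term is in Embrechts, Goldie and Veraverbeke (1979), and the second in Omey and Willekens (1987). Related expansions of fixed order are in Borovkov and Borovkov (2008), Barbe and McCormick (2009), and Albrecher, Hipp and Kortschak (2010).

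Such formulas serve to approximate aggregate claim distributions, ruin probabilities and waiting time distributions; see Embrechts, Klüppelberg and Mikosch (1997). A fixed number of terms improves the relative error only by about a power of $t$. On the other hand, for Weibull or lognormal summands $\sum T_k(t)$ diverges at every $t$, because the moments grow faster than geometrically while the Taylor series of $\bar F$ has a finite radius. Bassanoni and Hamdi (2026) stop a similar series at its least term and assess the result numerically. We know of no earlier estimate of the error of this procedure.

Our first result, for analytic hazard rates satisfying condition (A) below, gives the order at which to stop and the asymptotic form of the remainder. The accuracy is limited by the event that two summands are near $t/2$.

Our second result, for the Weibull type densities of condition (B), removes this limit. Although each $T_k$ describes one big jump, the Borel transform of $\sum T_k$ detects every possible number of equal big jumps. A summation rule depending only on the Weibull exponent then recovers $\bar G$ up to a remainder with an exponentially light tail. The usual median Borel sum does not do so when $N$ can exceed 2.

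Several ideas are borrowed. That late terms are governed by a neighboring saddle point is a principle of Dingle (1973) and Berry and Howls (1991). Averaging analytic continuations, in particular with beta weights, is Écalle's idea; see Écalle and Menous (1996), and Costin (1995) for another average. Integrals along the cut of a generating function, as in Lemma 4.5, were used for heavy tails by Halperin (2017) and by Ercolani, Jansen and Ueltschi (2019). Such integrals already give very accurate formulas in terms of that function. Our concern is what can be obtained from the series.

Throughout, the $X_i$ are nonnegative, $P\{N\ge2\}>0$, and $\Pi(z)=Ez^N$ is finite for some $z>1$.

## 2. Main results.

We write $\Sigma_k=T_0+\dots+T_k$. In the notation of Laplace characters this is $EN\mathsf L_{F^{\star(N-1)},k}\bar F$. With $h=F'/\bar F$, set

$$\lambda(t)=th(t),\qquad v(t)=t\lambda'(t),\qquad \nu=EN(N-1).$$

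Since the number of derivatives will grow with $t$, we replace smoothness by analyticity.

**(A)** *The hazard rate exists on some $(t_0,\infty)$ and extends holomorphically to $\operatorname{Re}z>t_0$. Moreover $\liminf_{t\to\infty}v(t)>0$ and, for some $0\le\alpha<1$, the ratio $v(tz)/v(t)$ tends to $z^\alpha$ locally uniformly in $\operatorname{Re}z>0$.*

This covers the tails $t^\beta e^{-t^\alpha}$ with $0<\alpha<1$. With $\alpha=0$, it covers the lognormal tails and the tails $e^{-(\log t)^\beta}$, $\beta\ge2$. Define

$$\tau(t)=\nu\,\bar F(t/2)^2\sqrt{\frac{\lambda(t/2)}{(2-\alpha)\,v(t/2)}},\qquad d=\frac{\alpha(1-\alpha)}{6(2-\alpha)},$$

and, with $Y$ standard normal,

$$M_v(a)=E\,\frac{\sinh(aY/\sqrt v)}{2\sinh\bigl(Y/(2\sqrt v)\bigr)}.$$

The function $M_v$ is odd and increasing, $M_v(1/2)=1/2$, and $M_v(a)\to a$ locally uniformly as $v\to\infty$.

**Theorem 2.1.** *Assume (A). Let $k=k(t)$ be an integer such that $a=k+\frac12-\lambda(t/2)$ stays bounded. Then, as $t\to\infty$,*

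$$\Sigma_k(t)-\bar G(t)=\tau(t)\bigl(M_{v(t/2)}(a)+d+o(1)\bigr).$$

*In particular, if $\alpha>0$,*

$$\Sigma_k(t)-\bar G(t)=\frac{\nu\,\bar F(t/2)^2}{\sqrt{\alpha(2-\alpha)}}\,\bigl(a+d+o(1)\bigr).\tag{2.1}$$

This gives a stopping rule and shows that it is sharp.

**Corollary 2.2.** *Assume (A), and let $k_*=\lfloor\lambda(t/2)-d\rfloor$. For any $K>1$,*

$$\limsup_{t\to\infty}\frac{|\Sigma_{k_*}(t)-\bar G(t)|}{\tau(t)}=\limsup_{t\to\infty}\ \min_{k\le K\lambda(t/2)}\frac{|\Sigma_k(t)-\bar G(t)|}{\tau(t)}=\frac12 .$$

*If $\bar F$ is completely monotone, the minimum may be taken over all $k$.*

To sum the series we use a more specific condition.

**(B)** *On some $(t_0,\infty)$, $t_0>0$, the distribution $F$ has a density $f(t)=e^{-t^\alpha}\sum_l c_lt^{b_l}$, where $0<\alpha<1$ and the sum is finite and nonzero, with real exponents.*

Nothing is required of $F$ on $[0,t_0]$. Under (B), $h(z)\sim\alpha z^{\alpha-1}$ in the right half-plane, so (A) holds. We put

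$$u=t^\alpha,\qquad \gamma=(1-\alpha)/\alpha,\qquad \zeta_j=j^{1-\alpha}.$$

Up to a power of $t$, the probability $\bar F(t/j)^j$ of $j$ equal big jumps is $e^{-\zeta_ju}$.

**Definition.** *The Borel transform of order $q$ of a function $T$ is the continuous function $\widehat T$ such that $T(t)=u^q\int_1^\infty e^{-\zeta u}\,\widehat T(\zeta)\,d\zeta$ for large $t$.*

The transform of $u^be^{-u}$ is $(\zeta-1)^{q-b-1}/\Gamma(q-b)$ if $q>b+1$. For $k\ge1$, the term $T_k$ is a finite combination of such functions, with exponents bounded above uniformly in $k$. The term $T_0$ is a combination of functions $u^b\int_1^\infty\zeta^{b-1}e^{-\zeta u}d\zeta$. So all the $\widehat T_k$ exist and are explicit when $q$ is large. Raising $q$ by one integrates them once.

We will continue $\sum\widehat T_k$ analytically from left to right along the real axis, avoiding each $\zeta_j$, $j\ge2$, by a small half circle. We write $\varepsilon_j=1$ if the path goes above $\zeta_j$, and $\varepsilon_j=0$ if it goes below.

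**Definition.** *Let $\rho$ be a random number in $(0,1)$ such that $\log\bigl(\rho/(1-\rho)\bigr)$ has the Cauchy density $1/(x^2+\pi^2)$. The Cauchy path is the random sequence $\varepsilon$ whose terms, given $\rho$, are independent and equal to $1$ with probability $\rho$.*

**Theorem 2.3.** *Assume (B). There exist an integer $\kappa$ and a constant $C$ such that the following holds for every integer $n\ge2$, with Borel transforms of order $q=\kappa n$.*

*(i) The series $g=\sum_{k\ge0}\widehat T_k$ converges locally uniformly on $[1,\zeta_2)$, and $g$ is analytic on $(1,\zeta_2)$. It continues analytically along every path $\varepsilon$ up to $\zeta_n$. The values obtained on the real axis form a continuous function $g^\varepsilon$ on $[1,\zeta_n]$. We set*

$$B^\varepsilon_n(t)=u^q\int_1^{\zeta_n}e^{-\zeta u}g^\varepsilon(\zeta)\,d\zeta .$$

*(ii) Let $2\le j<n$. If $P\{N\ge j\}=0$, every $g^\varepsilon$ is analytic at $\zeta_j$. Otherwise $\zeta_j$ is a branch point: if $\varepsilon$ and $\varepsilon'$ go below all the earlier points and on opposite sides of $\zeta_j$, then, as $t\to\infty$,*

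$$|B_n^\varepsilon(t)-B_n^{\varepsilon'}(t)|\sim\sqrt j\;E\binom Nj\Bigl(\frac{2\pi(t/j)^\alpha}{\gamma}\Bigr)^{(j-1)/2}\bar F(t/j)^j .$$

*(iii) If $\varepsilon$ is the Cauchy path, then for all $t\ge Cn$,*

$$\bigl|\bar G(t)-EB_n^\varepsilon(t)\bigr|\le (t/n)^{Cn}\exp(-n^{1-\alpha}t^\alpha).\tag{2.2}$$

*Moreover, if $N$ is unbounded, no other distribution of $\rho$ on $[0,1]$ satisfies (2.2) for all $n$.*

Because $C$ does not depend on $n$, we may take $n=\lfloor t/C_1\rfloor$, where $C_1\ge C$ is so large that $C_1^Ce^{-C_1^\alpha}<1$. Then, for some $c>0$,

$$\bar G(t)=EB^\varepsilon_n(t)+O(e^{-ct}).$$

**Remark.** Écalle's median average corresponds to an arcsine distributed $\rho$. The proof shows that, for fixed $n\ge4$, it misses $\bar G(t)$ by a term of exact order $t^\alpha\bar F(t/3)^3$ whenever $P\{N\ge3\}>0$. We do not claim an analogue of Theorem 2.3 for lognormal summands.

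## 3. Examples.

We consider a Poisson and a geometric number of summands, and then a case which can be computed directly.

*Example 1.* Let $N$ be Poisson with mean $\mu$, and $\bar F(t)=e^{-t^{1/3}}$. If $k-\frac13(t/2)^{1/3}$ is bounded, (2.1) reads

$$\bar G(t)=\Sigma_k(t)-\frac{3\mu^2}{\sqrt5}\Bigl(k-\frac13\Bigl(\frac t2\Bigr)^{1/3}+\frac{47}{90}+o(1)\Bigr)e^{-(4t)^{1/3}} .$$

The relative error of $\Sigma_k$ is then $O(e^{-0.58\,t^{1/3}})$. All the points $j^{2/3}$, $j\ge2$, are branch points of the Borel transform.

*Example 2.* Consider the Cramér–Lundberg model with positive safety loading and claims with tail $e^{-t^\alpha}$. The ruin probability is $\bar G$, where $P\{N=n\}=(1-p)p^n$ and $F$ has density $e^{-t^\alpha}/\Gamma(1+1/\alpha)$. Condition (B) holds, and (2.1) applies with

$$\nu=\frac{2p^2}{(1-p)^2},\qquad \lambda(t)=\alpha t^\alpha-1+\alpha+o(1).$$

Theorem 2.3 recovers the ruin probability from its series up to $O(e^{-ct})$.

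*Example 3.* Let $\bar F(t)=e^{-\sqrt t}$, so that the $X_i$ are squares of exponential variables. For $N=2$,

$$\bar G(t)=e^{-u}+u\int_1^{\sqrt2}\frac{\zeta e^{-\zeta u}}{\sqrt{2-\zeta^2}}\,d\zeta .$$

At $t=64$ we have $e^8\bar G\approx2.3804$, while $e^8\Sigma_k$ is approximately $2,\ 2.25,\ 2.3555,\ 2.4388,\ 2.5420$ for $k=0,\dots,4$. Here $k_*=2$, and the correction in (2.1) turns $2.3555$ into $2.3807$.

For $N=3$ we can check the Cauchy path. Write $S_3=\Gamma^2|D|^2$, where $\Gamma$ is gamma distributed and $D$ is independent and uniform on the unit simplex, a triangle. Then

$$\bar G(t)=\frac{u^3}2\int_1^\infty e^{-\zeta u}\zeta^2P\{1/|D|\le\zeta\}\,d\zeta .$$

The density of $1/|D|$ is proportional to $\zeta^{-3}$ times the proportion of the circle $|D|=1/\zeta$ which lies in the triangle. This factor is

$$1-\frac3\pi\arctan\sqrt{6\zeta^{-2}-3}\ \text{ on }(1,\sqrt2),\qquad 1\ \text{ on }(\sqrt2,\sqrt3),\qquad 0\ \text{ afterwards.}$$

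On the second interval, both continuations of the first expression have real part $1$. On the third, the real part is $-1/2$ if $\varepsilon_2=\varepsilon_3$, and $5/2$ otherwise. The Cauchy path has $P\{\varepsilon_2=\varepsilon_3\}=5/6$, so the average is $0$, as it should be. The median average gives $1/4$.

## 4. Proofs.

The letters $c$ and $C$ denote positive constants which may change from line to line. Let $H$ be the finite measure $E(NF^{\star(N-1)})$. We write $\bar H$ for its tail and $m_k=E(NS_{N-1}^k)$ for its moments.

### 4.1. Proof of Theorem 2.1 and Corollary 2.2.

The functions $R=-\log\bar F$ and $f=h\bar F$ extend holomorphically to $\operatorname{Re}z>t_0$. Condition (A) gives $\lambda(t)\ge c\log t$ ultimately. Karamata's theorem (Bingham, Goldie and Teugels, 1989, §1.5) and the identity $\lambda(tz)=\lambda(t)+\int_1^zv(tx)\,dx/x$ give

$$v/\lambda\to\alpha,\qquad \lambda/R\to\alpha,\qquad h(tz)/h(t)\to z^{\alpha-1}.\tag{4.1}$$

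The last limit is locally uniform in $\operatorname{Re}z>0$, so it may be differentiated. In particular, $h$ ultimately decreases, and $|h^{(k)}|$ is regularly varying of index $\alpha-1-k$.

The theorem of Barbe, McCormick and Zhang (2007) states that (1.1) holds if $h^{(k)}$ is ultimately continuous and has this regular variation, $\liminf\lambda(t)/\log t>0$, and $N$ has an exponential moment. Our first lemma applies it to $H$.

**Lemma 4.1.** *We have $\bar H(x)/\bar F(x)=\ell(x)+O(1/x)$, where $\ell(x)\to\nu$ and $x\ell'(x)\to0$.*

**Proof.** The distribution $H/EN$ is compound, and its number of summands has mean $\nu/EN$ and an exponential moment. Apply (1.1) with $k$ so large that $h^k=O(1/x)$. Then $\ell-\nu$ is a linear combination of the $\bar F^{(i)}/\bar F$, $1\le i\le k$. It is therefore a polynomial without constant term in $h$ and its derivatives, and (4.1) gives the result. ∎

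The next lemma separates one big jump from two. From now on $r=t/2$.

**Lemma 4.2.** *As $t\to\infty$,*

$$\bar G(t)=\int\bar F\bigl(\max(r,t-x)\bigr)\,dH(x)-\Bigl(\frac\nu2+o(1)\Bigr)\bar F(r)^2 .$$

**Proof.** Let $L$ be the number of $i\le N$ with $X_i>r$. Since $L\ge2$ implies $S_N>t$,

$$\mathbf 1\{S_N>t\}=L\,\mathbf 1\{S_N>t\}-(L-1)^++\mathbf 1\{L=0,\ S_N>t\}.$$

The expectation of the first term on the right is the integral in the statement. Since $\binom L2-\binom L3\le(L-1)^+\le\binom L2$, we have $E(L-1)^+\sim\nu\bar F(r)^2/2$. It remains to prove that the last term has expectation $o(\bar F(r)^2)$.

Fix $\delta\in(0,1)$ and define $\theta$ by $e^{\theta r}\bar F(r)=\delta$. Then $\theta r\sim R(r)$, and $1/\theta$ is regularly varying of index $1-\alpha$. Let $dQ(x)=e^{\theta x}\mathbf 1\{x\le r\}\,dF(x)$, so that

$$P\{S_n>t,\ \max_{i\le n}X_i\le r\}=\delta^{-2}\bar F(r)^2\int_{(t,\infty)}e^{-\theta(x-t)}\,dQ^{\star n}(x).\tag{4.2}$$

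For large $x$, the density of $Q$ is $h(x)e^{\theta x-R(x)}$, and the exponent is convex. The exponent equals $\log\delta$ at $r$, and $-(c_1+o(1))\theta r$ at $3r/4$, where $c_1=(3/4)^\alpha-3/4>0$. By convexity and (4.1), the density is ultimately at most $2\delta\theta e^{-c_1\theta(r-x)}$ on $[3r/4,r]$. For any $\eta>0$, convexity also gives

$$Q(\eta/\theta,3r/4]\le R(r)\max\bigl(e^\eta\bar F(\eta/\theta),\,e^{-c_1\theta r/4}\bigr)\to0,$$

because $\bar F$ decays faster than any power. Finally, $Q[0,\eta/\theta]\le e^\eta$. Thus the mass of $Q$ is ultimately at most $1+3\delta/c_1$. Choose $\delta$ so that $\Pi(1+3\delta/c_1)$ is finite. By dominated convergence, it suffices to show that the integral in (4.2) tends to $0$ for each $n$.

The mass of $Q$ outside $[0,\eta/\theta]\cup[3r/4,r-n\eta/\theta]$ is at most $2n\eta+o(1)$. If $n$ points of this union have a sum larger than $t$, at least three of them lie in the second interval. Their sum is then at least $t+r/4$, and the integrand is at most $e^{-\theta r/4}\to0$. Since $\eta$ is arbitrary, the lemma follows. ∎

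We also need to control $\bar F$ on circles centered at $t$. For $0\le\sigma<1$, put

$$\Phi_{t,\sigma}(\omega)=\int_1^{e^\omega}\frac{h(t-\sigma tz)}{h(t-\sigma t)}\,dz-\omega,\qquad \Phi_\sigma(\omega)=\int_1^{e^\omega}\Bigl(\frac{1-\sigma z}{1-\sigma}\Bigr)^{\alpha-1}dz-\omega .$$

Then

$$\bar F(t-\sigma te^\omega)=\bar F(t-\sigma t)\exp\Bigl(\sigma t\,h(t-\sigma t)\bigl(\Phi_{t,\sigma}(\omega)+\omega\bigr)\Bigr).\tag{4.3}$$

**Lemma 4.3.** *Let $\sigma_1<1$. As $t\to\infty$, we have $\Phi_{t,\sigma}\to\Phi_\sigma$ uniformly for $\sigma\le\sigma_1$ and $\omega$ in a neighborhood of $[-i\pi,i\pi]$. Ultimately, $\operatorname{Re}\Phi_{t,\sigma}(i\vartheta)\le-c\vartheta^2$ for $\sigma\le\sigma_1$ and $|\vartheta|\le\pi$.*

**Proof.** The convergence follows from (4.1). Both functions vanish at $0$ together with their first derivatives, and $\Phi_\sigma''(0)=1+(1-\alpha)\sigma/(1-\sigma)>0$. By compactness, it is enough to show that $\operatorname{Re}\Phi_\sigma(i\vartheta)<0$ for $0<|\vartheta|\le\pi$.

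For $\sigma=0$ this real part is $\cos\vartheta-1$. Otherwise it is a negative multiple of $\operatorname{Re}\int_1^{z_1}z^{\alpha-1}dz$, where $z_1=(1-\sigma e^{i\vartheta})/(1-\sigma)$ has real part larger than $1$. If $\alpha=0$, use $\log|z_1|>0$. If $\alpha>0$, the concavity of $\log\cos$ gives $\operatorname{Re}(z_1^\alpha)\ge(\operatorname{Re}z_1)^\alpha>1$. ∎

We now prove Theorem 2.1, writing $\lambda$ and $v$ for $\lambda(r)$ and $v(r)$. Passing to subsequences, we may assume that $a$ converges and that $v$ converges in $(0,\infty]$.

*A double integral for the remainder.* Let $\pi_k$ be the Taylor polynomial of degree $k$ of $x\mapsto\bar F(t-x)$ at $0$, so that $\Sigma_k(t)=\int\pi_k\,dH$. The function $\pi_k(x)-\bar F(\max(r,t-x))$ is continuous and vanishes at $0$. By the residue theorem, its derivative at $x\ne r$ is

$$\frac1{2\pi i}\oint_{|z|=r}\Bigl(\frac xz\Bigr)^k\frac{f(t-z)}{x-z}\,dz .$$

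Integrate by parts against $H$, set $x=re^y$ and $z=re^{i\vartheta}$, and use Lemma 4.2. This gives

$$\Sigma_k(t)-\bar G(t)=\frac{\lambda\bar F(r)^2}{2\pi}\int_{-\infty}^\infty\int_{-\pi}^\pi\frac{U(y)V(\vartheta)\,d\vartheta\,dy}{2\sinh\bigl((y-i\vartheta)/2\bigr)}+\Bigl(\frac\nu2+o(1)\Bigr)\bar F(r)^2,\tag{4.4}$$

where

$$U(y)=e^{(k+1/2)y}\frac{\bar H(re^y)}{\bar F(r)},\qquad V(\vartheta)=e^{-i(k-1/2)\vartheta}\frac{f(t-re^{i\vartheta})}{f(r)} .$$

The denominator has modulus at least $(2/\pi)|y-i\vartheta|$, and it is odd in $(y,\vartheta)$. We may therefore replace $UV$ by $U_oV_e+U_eV_o$, where the subscripts denote odd and even parts.

*Bounds for $U$.* Put $\chi(y)=R(re^y)-R(r)-\lambda y$, so that

$$U(y)=e^{ay-\chi(y)}(\bar H/\bar F)(re^y),\qquad \chi(0)=\chi'(0)=0,\qquad \chi''(y)=v(re^y).$$

Choose $x_0$ beyond which the function $v$ is bounded below by a positive constant, and let $y_0=\log(x_0/r)$. Then $\chi''\ge c$ on $[y_0,\infty)$ and $\chi''\ge cv$ on $[-1,1]$. Hence $\chi(y)\ge cy^2+cv\min(y^2,|y|)$ for $y\ge y_0$, and

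$$U(y)\le Ce^{-c\sqrt v|y|}.$$

This bound extends to $y<y_0$, because there $U(y)\le CU(y_0)e^{k(y-y_0)}$, and $k\ge\sqrt v$ ultimately.

On $[-1,1]$, replace $\bar H/\bar F$ by $\ell$. By Lemma 4.1 and the bound on $V$ below, this changes the double integral by $O(1/r)=o(1/\sqrt{\lambda v})$, and so changes (4.4) by $o(\tau)$. On that interval, $\chi'''(y)=v(\alpha e^{\alpha y}+o(1))$, and the odd part of $\log\ell(re^y)$ is $o(|y|)$. So the odd part of $\log U$ is $O(|y|+v|y|^3)$. With a smaller $c$, we obtain on the whole line

$$|U_o(y)|\le C|y|e^{-c\sqrt v|y|}.$$

*Bounds for $V$.* By (4.3),

$$\log V(\vartheta)=\lambda\Phi_{t,1/2}(i\vartheta)+i(1-a)\vartheta+\log\frac{h(t-re^{i\vartheta})}{h(r)} .$$

The last term converges, with its derivatives, to $(\alpha-1)\log(2-e^{i\vartheta})$. The odd part of $\log V$ is thus $O(|\vartheta|+\lambda|\vartheta|^3)$, and Lemma 4.3 gives

$$|V(\vartheta)|\le Ce^{-c\lambda\vartheta^2},\qquad |V_o(\vartheta)|\le C|\vartheta|e^{-c\lambda\vartheta^2}.$$

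*Passage to the limit.* We have $\Phi_{1/2}''(0)=2-\alpha$ and $\Phi_{1/2}'''(0)=6-6\alpha+\alpha^2$. Set $Y=\sqrt v\,y$ and $Z=\sqrt{(2-\alpha)\lambda}\,\vartheta$. The factor in front of the integral in (4.4) becomes $\tau/(2\pi\nu)$. The symmetrized integrand is bounded by $Ce^{-c|Y|-cZ^2}$, so dominated convergence applies.

If $v$ has a finite limit, then $\alpha=0$. For fixed $Y$ and $Z$, we have $U=\nu e^{aY/\sqrt v-Y^2/2}+o(1)$, while $V\to e^{-Z^2/2}$ and $\vartheta\to0$. The first term of (4.4) is $\tau(M_v(a)+o(1))$, and the second is $o(\tau)$. This is the assertion.

Suppose now that $v\to\infty$, and put

$$b=2-\alpha-a,\qquad b_3=\frac{6-6\alpha+\alpha^2}{6(2-\alpha)},\qquad \beta=\sqrt{\frac\alpha{2-\alpha}} .$$

For fixed $Y$ and $Z$, up to terms tending to $0$,

$$U_e=\nu e^{-Y^2/2},\quad \frac{U_o}y=\nu e^{-Y^2/2}\Bigl(a-\frac\alpha6Y^2\Bigr),\quad V_e=e^{-Z^2/2},\quad \frac{V_o}{i\vartheta}=e^{-Z^2/2}(b-b_3Z^2),$$

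and $\vartheta/y\to\beta Z/Y$. Regard $Y$ and $Z$ as independent standard normal variables, and let $W=Y^2/(Y^2+\beta^2Z^2)$. The first term of (4.4), divided by $\tau$, is

$$E\Bigl(\bigl(a-\tfrac\alpha6Y^2\bigr)W-(b-b_3Z^2)(1-W)\Bigr)+o(1).$$

With $p=\beta/(1+\beta)$, polar coordinates give $E(1-W)=p$, $EY^2(1-W)=p^2$ and $EZ^2W=(1-p)^2$. The expectation is therefore

$$a-(2-\alpha)p-\frac\alpha6+b_3+\Bigl(\frac\alpha6p^2-b_3(1-p)^2\Bigr).$$

The last parenthesis equals $p-1/2$, and $2(1-\alpha)p=\sqrt{\alpha(2-\alpha)}-\alpha$. So the expectation is $a+d-\frac12\sqrt{\alpha(2-\alpha)}$. The second term of (4.4), divided by $\tau$, tends to $\frac12\sqrt{\alpha(2-\alpha)}$. This proves Theorem 2.1. ∎

We turn to Corollary 2.2. For $k=k_*$ we have $|a+d|\le1/2$. Since either $d=0$ or $v\to\infty$, the first upper limit is at most $1/2$. Along the values of $t$ for which $\lambda(t/2)-d$ is an integer,

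$$\Sigma_{k_*}-\bar G\sim\tau/2,\qquad \Sigma_{k_*-1}-\bar G\sim-\tau/2 .$$

It thus suffices to show that $\Sigma_k(t)$ is nondecreasing in $k$ on the stated range, which follows from $(-1)^k\bar F^{(k)}(t)\ge0$. This is clear for completely monotone tails.

In general, take any sequence of pairs $(t,k)$ with $t\to\infty$ and $k\le K\lambda(t/2)$, and pass to a subsequence. If $k$ is constant, (4.1) gives $(-1)^k\bar F^{(k)}\sim h^k\bar F$. If $k\to\infty$, then (4.1) allows us to solve $\sigma t\,h(t-\sigma t)=k$ with $\sigma$ bounded away from $1$, and we may assume that $\sigma\to\sigma_0$. Cauchy's formula and (4.3) give

$$\frac{(-1)^k\bar F^{(k)}(t)}{k!}=\frac{\bar F(t-\sigma t)}{2\pi(\sigma t)^k}\int_{-\pi}^\pi e^{k\Phi_{t,\sigma}(i\vartheta)}\,d\vartheta .$$

By Lemma 4.3, the integral is equivalent to $\bigl(2\pi/(k\Phi''_{\sigma_0}(0))\bigr)^{1/2}$, so it is ultimately positive. ∎

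### 4.2. Proof of Theorem 2.3.

Assume (B), and extend $f$ to the Riemann surface of the logarithm by its formula. We begin with the function $\phi(s)=Ee^{sX_1}$, which is initially defined for $\pi/2\le\arg s\le3\pi/2$.

**Lemma 4.4.** *The function $\phi$ continues analytically to $-\gamma\pi/2<\arg s<2\pi+\gamma\pi/2$. On any closed subsector, $\phi(s)\to1$ as $s\to0$ and, for $|s|$ small and all $k$,*

$$\Bigl|\Pi'(\phi(s))-\sum_{l<k}\frac{m_l}{l!}s^l\Bigr|\le C^{k+1}k!^\gamma|s|^k .\tag{4.5}$$

**Proof.** In $\int_{t_0}^\infty e^{sx}f(x)\,dx$, replace the half-line by the arc from $t_0$ to $t_0e^{i\vartheta}$ followed by the ray of argument $\vartheta$. Here $|\vartheta|<\pi/(2\alpha)$ and $\vartheta+\arg s\in[\pi/2,3\pi/2]$. By Cauchy's theorem the result does not depend on $\vartheta$, and this gives the continuation.

On a closed subsector, $|\vartheta|$ can be kept away from $\pi/(2\alpha)$. It follows that $|\phi^{(k)}(s)|/k!\le C^{k+1}k!^\gamma$ for $|s|\le1$, and that $\phi^{(k)}(s)\to EX_1^k$ as $s\to0$.

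Faà di Bruno's formula expresses $(\Pi'\circ\phi)^{(k)}/k!$ as a sum over fewer than $2^k$ compositions $k=k_1+\dots+k_l$. Since $k_1!\cdots k_l!\le k!$ and $\Pi'$ is analytic at $1$, the same bound holds for $\Pi'\circ\phi$ when $|s|$ is small, with another constant. The derivatives of $\Pi'\circ\phi$ have limits at $0$ which do not depend on the direction. These limits are the $m_k$, because $\Pi'(\phi(s))=\int e^{sx}dH(x)$ for $s<0$. Taylor's formula gives (4.5). ∎

Put $\phi_+(s)=\phi(s)$ and $\phi_-(s)=\phi(e^{2\pi i}s)$. For $s>0$, these are the boundary values of $\phi$ from above and from below. Their difference is

$$\Delta(s)=\phi_+(s)-\phi_-(s)=\int_{t_0-i\infty}^{t_0+i\infty}e^{sx}f(x)\,dx .\tag{4.6}$$

Given $s_1>0$, define the operator

$$\mathsf J\psi(t)=\frac1{2\pi i}\int_0^{s_1}e^{-st}\psi(s)\,\frac{ds}s .$$

The next lemma expresses both $\bar G$ and the terms of its series through this operator.

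**Lemma 4.5.** *If $s_1$ is small enough, then, for each fixed $k$,*

$$\bar G=\mathsf J\bigl(\Pi(\phi_+)-\Pi(\phi_-)\bigr)+O(e^{-s_1t/2}),\qquad (-1)^k\bar F^{(k)}=\mathsf J(s^k\Delta)+O(e^{-s_1t/2}).$$

**Proof.** Integrating along $t_0\pm i[0,\infty)$ shows that $\phi'$ is bounded on the strip $0\le\operatorname{Re}s\le1$ cut along the real axis. Hence $|\phi(s)|\le1+C\operatorname{Re}s$ there. If $s_1$ is small, $\Pi(\phi)$ is therefore bounded for $0\le\operatorname{Re}s\le s_1$. For $\eta=\pm e^{-s_1t/2}$, Fourier inversion gives the absolutely convergent integral

$$\frac1\eta\int_t^{t+\eta}\bar G(x)\,dx=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{-st}\,\frac{1-e^{-s\eta}}{s\eta}\,\frac{\Pi(\phi(s))-1}s\,ds .$$

Move the contour to the line $\operatorname{Re}s=s_1$ and the two sides of $[0,s_1]$. The line contributes $O(e^{-s_1t}/|\eta|)$. The cut contributes $\mathsf J(\Pi(\phi_+)-\Pi(\phi_-))(t)+O(|\eta|)$. Since $\bar G(t)$ lies between the two averages, the first assertion follows.

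By (4.6) and Cauchy's formula, $f(t)=(2\pi i)^{-1}\int_0^\infty e^{-st}\Delta(s)\,ds$ for $t>t_0$. Also $|\Delta(s)|\le Ce^{t_0s}$. Integrating or differentiating in $t$ gives the second assertion. ∎

From now on we regard functions of $s$ as functions of

$$w=(1-\alpha)(\alpha/s)^{1/\gamma}.$$

We use a theorem of Wright (1940), stated as Theorem 2.1.3 in Gorenflo, Luchko and Mainardi (1999). For real $b$, the Hankel integral $(2\pi i)^{-1}\int e^{sx-x^\alpha}x^b\,dx$ is $s^{-b-1}$ times an entire function of $s^{-\alpha}$. It is equivalent to a positive constant times $s^{-b-1}w^{b+1/2}e^{-w}$ as $w\to\infty$, uniformly in $|\arg w|\le3\pi/4$. Bending the line in (4.6) into a Hankel contour, we find $c_0>0$ and a real $p$ such that

$$\Delta\sim ic_0w^pe^{-w}\qquad(w\to\infty,\ |\arg w|\le3\pi/4).\tag{4.7}$$

Let $\delta=\min(\pi/4,\pi/\gamma)$. For a large integer $\kappa$, define

$$\Omega=\{w:\operatorname{Re}w\ge(\kappa-1)\log(2+|\operatorname{Im}w|)\},$$

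$$\Omega_\pm=\Omega\cup\{w:|w|\ge(\kappa-1)\log2,\ \ 0\le\mp\arg w\le\pi/2+\delta\}.$$

As $\kappa\to\infty$, Lemma 4.4 shows that $\phi_\pm\to1$ uniformly on the sector in the definition of $\Omega_\pm$. By (4.7), $\Delta\to0$ uniformly on $\Omega$. The two sectors cover $\Omega$, so $\phi_\pm\to1$ uniformly on $\Omega_\pm$.

We fix $\kappa\ge2|p|+3$ so large that $\phi_\pm(\Omega_\pm)$ lies in a closed disc centered at $1$ on which $\Pi$ is analytic. We also require that the $\widehat T_k$ exist for $q\ge2\kappa$, and that Lemma 4.5 applies to the value $s_1$ corresponding to $w=\kappa$. Let $n\ge2$ and $q=\kappa n$. Note that $q\ge(\kappa-1)n+2$.

We say that $\psi$ has *level* $j\ge1$ if it is holomorphic on $\Omega$ and is $O(|w|^{pj}e^{-j\operatorname{Re}w})$ there. Such a function is bounded on $\Omega$, with supremum norm $\|\psi\|$, and it also has every lower level. For $\psi$ of level $1$ and $0\le\xi\le n$, put

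$$\check\psi(\xi)=\frac1{2\pi i}\int_{\partial\Omega}e^{\xi z}\psi(z)z^{-q}\,dz,$$

with $\partial\Omega$ oriented upward. The integrand is $O(|z|^{-2})$, so $\check\psi$ is continuous. If $\psi$ has level $j\le n$, moving the contour to the right shows that $\check\psi=0$ on $[0,j]$.

The following lemma writes $\mathsf J\psi$ as a Laplace integral in $u$, uniformly in $n$.

**Lemma 4.6.** *There is a function $K$, depending on $q$ and analytic near $\{(\zeta,\eta):1\le\eta\le\zeta\}$, with the following property. For $\psi$ of level $1$, set*

$$\widehat\psi(\zeta)=\int_1^\zeta\check\psi\bigl(\eta^{1/(1-\alpha)}\bigr)\frac{K(\zeta,\eta)}{\sqrt{\zeta-\eta}}\,d\eta,\qquad1\le\zeta\le\zeta_n .\tag{4.8}$$

*Then, with $C$ independent of $n$ and $\psi$, we have for $t\ge Cn$*

$$\Bigl|\mathsf J\psi(t)-u^q\int_1^{\zeta_n}e^{-\zeta u}\widehat\psi(\zeta)\,d\zeta\Bigr|\le\|\psi\|\,(t/n)^{Cn}e^{-\zeta_nu}.$$

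**Proof.** We may assume that $\|\psi\|=1$. For $1\le\xi\le n$, translate $\partial\Omega$ to the right by $x=q/\xi$. At the point $z$ of the new contour with imaginary part $y$, we have $|z|\ge x(2+|y|/x)/3$. Since $2+|y|\le x(2+|y|/x)$ and $x^\xi\le e^q$, we also have $|e^{\xi z}|\le e^{\kappa q}(2+|y|/x)^{q-2}$. Hence

$$|\check\psi(\xi)|\le(C\xi/q)^q.\tag{4.9}$$

The real points $w\ge\kappa$ stay at a positive distance from $\partial\Omega$. For such $w$,

$$\int_0^ne^{-\xi w}\check\psi(\xi)\,d\xi=\frac1{2\pi i}\int_{\partial\Omega}\frac{e^{n(z-w)}-1}{z-w}\,\psi(z)z^{-q}\,dz .$$

By Cauchy's formula, the term $-1$ contributes $\psi(w)w^{-q}$. Since $\int_{\partial\Omega}|e^{nz}z^{-q}\,dz|\le C^q$ and $q/n=\kappa$,

$$\Bigl|\psi(w)-w^q\int_1^ne^{-\xi w}\check\psi(\xi)\,d\xi\Bigr|\le(Cnw/q)^qe^{-nw}.\tag{4.10}$$

Insert this in $\mathsf J\psi(t)=\frac\gamma{2\pi i}\int_\kappa^\infty e^{-st}\psi\,dw/w$. With $\Lambda=st+\xi w$, the main term is

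$$\frac\gamma{2\pi i}\int_\kappa^\infty\int_1^ne^{-\Lambda}w^q\check\psi(\xi)\,d\xi\,\frac{dw}w .$$

The substitution $w=(1-\alpha)u\xi^{-\alpha}e^x$ gives

$$\Lambda=u\,\xi^{1-\alpha}\Theta(x),\qquad\Theta(x)=\alpha e^{-\gamma x}+(1-\alpha)e^x .\tag{4.11}$$

The function $\Theta$ is strictly convex, with $\Theta(0)=1$, $\Theta'(0)=0$ and $\Theta''(0)=\gamma$. Let $\Lambda_0=\zeta_nu=n(t/n)^\alpha$. If $t/n$ is large, then $q+1\le\Lambda_0\le s_1t/2$. In particular, $\Lambda\le\Lambda_0$ implies $w\ge\kappa$.

We can write $\Theta(x)=1+y^2$, where $x\mapsto y$ is an analytic diffeomorphism of the line. The image of $e^{qx}dx$ under $\Theta$ therefore has a density $K_0(z)/\sqrt{z-1}$, with $K_0$ analytic on $[1,\infty)$. Take $\eta=\xi^{1-\alpha}$ and $\zeta=\eta\Theta(x)$ as variables. The part of the main term where $\Lambda\le\Lambda_0$ is then exactly $u^q\int_1^{\zeta_n}e^{-\zeta u}\widehat\psi\,d\zeta$, where $K(\zeta,\eta)$ is $K_0(\zeta/\eta)$ times a constant and a power of $\eta$.

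In the rest of the main term we have $\Lambda\ge\Lambda_0$. By (4.11), the same holds in the error coming from (4.10), where $\xi=n$. In both, (4.9) and (4.10) bound the integrand with respect to $dw/w$ by $(C\Lambda/q)^qe^{-\Lambda}$. Now $1/w\le\Lambda/w^2$, and $\Lambda^{q+1}e^{-\Lambda}$ decreases beyond $\Lambda_0$. The total error is thus at most $Cn\Lambda_0(C\Lambda_0/q)^qe^{-\Lambda_0}$. Since $\Lambda_0/q=(t/n)^\alpha/\kappa$, the lemma follows. ∎

We will use the following classical uniqueness property. If $\varphi$ is continuous and

$$\int_1^{\zeta_n}e^{-\zeta u}\varphi(\zeta)\,d\zeta=O(u^Ce^{-\zeta_nu}),$$

then $\varphi=0$. Indeed, for $\zeta'<\zeta_n$, the entire function $u\mapsto\int_1^{\zeta'}e^{(\zeta'-\zeta)u}\varphi\,d\zeta$ has exponential type and is bounded on both axes. It is constant by the Phragmén–Lindelöf theorem, and it vanishes at $-\infty$. With Lemmas 4.5 and 4.6, this shows that on $[1,\zeta_n]$

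$$\widehat T_k=\frac{m_k}{k!}\,\widehat{s^k\Delta}.\tag{4.12}$$

The contribution of $j$ big jumps is carried by the functions

$$\psi_j^\pm=\Delta^j\,\Pi^{(j)}(\phi_\pm),\qquad g_j^\pm=\widehat{\psi_j^\pm},\qquad1\le j<n.$$

Since $\psi_j^\pm$ has level $j$, the continuous function $g_j^\pm$ vanishes on $[1,\zeta_j]$.

Say that a function on an open interval *extends upward* if, near each point, it has a continuous extension to an upper half disc which is holomorphic in the interior. Extending *downward* is defined in the same way. By Morera's theorem, a function which extends both ways is analytic.

**Lemma 4.7.** *On $(\zeta_j,\zeta_n)$, the function $g_j^+$ extends upward and $g_j^-$ extends downward.*

**Proof.** By symmetry we treat only $\psi=\psi_j^+$, which is $O(|w|^{pj}e^{-j\operatorname{Re}w})$ on all of $\Omega_+$. Let $j<\xi<n$. Between the lower halves of $\partial\Omega$ and $\partial\Omega_+$, we have $\operatorname{Re}z\le(\kappa-1)\log(2+|z|)$. The integrand defining $\check\psi(\xi)$ is therefore $O(|z|^{-2})$ there, and we may replace the first lower half by the second.

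The integral over the new lower half is holomorphic in $|\arg(\xi-j)|<\delta$. The integral over the upper half of $\partial\Omega$ is holomorphic for $\operatorname{Im}\xi>0$ and $\operatorname{Re}\xi<n$, and is continuous up to the real axis. So $\check\psi$ extends upward on $(j,n)$.

Now fix $\zeta'\in(\zeta_j,\zeta_n)$, and split (4.8) at a point $\eta_0<\zeta'$ close to $\zeta'$. The integral over $[1,\eta_0]$ is holomorphic for $\zeta$ near $\zeta'$. In the other integral, put $\eta=\eta_0+x(\zeta-\eta_0)$, $0\le x\le1$. The resulting expression extends to a small upper half disc around $\zeta'$. ∎

The last lemma identifies $g_1^+$ with the Borel transform of the series.

**Lemma 4.8.** *The series $\sum\widehat T_k$ converges to $g_1^+$ locally uniformly on $[1,\zeta_2)$.*

**Proof.** Let $D=\{\xi:0<|\xi-1|<1,\ |\arg(\xi-1)|<3\delta/4\}$, and write $e_k=s^k\Delta$. As in the previous proof, we may compute $\check e_k$ on a contour made of a circular arc centered at $0$ and the rays $\arg z=\pm(\pi/2+\delta)$. This extends $\check e_k$ holomorphically to $D$.

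For large $k$, give the arc the radius $\gamma k/|\xi-1|$. On the contour we then have $|e^{(\xi-1)z}|\le e^{\gamma k}$ and $|s|\le\alpha^{1/\alpha}(|\xi-1|/k)^\gamma$. By (4.7),

$$|\check e_k(\xi)|\le C\alpha^{k/\alpha}\bigl(e|\xi-1|/k\bigr)^{\gamma k}.$$

Since $\bar H\le C\bar F$, Stirling's formula gives $m_k/k!\le(1+o(1))^k\alpha^{-k/\alpha}(k/e)^{\gamma k}$. Hence $\sum m_k\check e_k/k!$ converges uniformly on the part of $D$ where $|\xi-1|\le\eta$, for each $\eta<1$.

The difference between $\check\psi_1^+$ and the sum of the first $k$ terms is the transform of $\Delta$ times the expression inside the modulus in (4.5). By the previous proof, it is holomorphic on the upper half of $D$. When $\arg(\xi-1)=\delta/2$ and $k$ is large, we may compute it on an arc of the same radius joined to the rays $\arg z=-\pi/2-\delta$ and $\arg z=\pi/2-\delta/4$. This contour lies in $\Omega_+$ and in a closed sector where (4.5) holds, and $\operatorname{Re}\bigl((\xi-1)z\bigr)<0$ on both rays. So the difference is at most $C^{k+1}k!^\gamma(|\xi-1|/k)^{\gamma k}$, which tends to $0$ if $|\xi-1|$ is small.

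By the identity theorem, $\check\psi_1^+=\sum m_k\check e_k/k!$ on the upper half of $D$, and then on $[1,2)$ by continuity. We conclude with (4.8) and (4.12). ∎

We are ready to finish the proof of Theorem 2.3. By Taylor's formula, modulo functions of level $n$,

$$\psi_j^+\equiv\sum_{0\le l<n-j}\frac{\psi_{j+l}^-}{l!},\qquad \Pi(\phi_+)-\Pi(\phi_-)\equiv\sum_{1\le j<n}\frac{\psi_j^-}{j!}.$$

Functions of level $n$ have transform $0$. For a formal series $A(x)=\sum A_lx^l$, put

$$\langle A\rangle=\sum_{1\le j<n}A_{j-1}\,g_j^- .$$

The two congruences become

$$g_j^+=\langle x^{j-1}e^x\rangle,\qquad \bigl(\Pi(\phi_+)-\Pi(\phi_-)\bigr)^\wedge=\Bigl\langle\frac{e^x-1}x\Bigr\rangle.\tag{4.13}$$

With $A^*=e^{-x}A$, the first identity gives the second representation $\langle A\rangle=\sum A^*_{j-1}g_j^+$.

Apply Lemma 4.7 to both representations. It shows that $\langle A\rangle$ is analytic between consecutive points $\zeta_j$. Across $\zeta_j$, it extends downward if $A_{j-1}=0$, and upward if $A^*_{j-1}=0$.

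*Proof of (i).* Given a path $\varepsilon$, define $A=A^\varepsilon$ by

$$A_0=1,\qquad A_{j-1}=\varepsilon_j\,[x^{j-1}]\bigl((1-e^{-x})A\bigr),\quad j\ge2,\tag{4.14}$$

where $[x^l]$ extracts a coefficient. The right side involves only $A_0,\dots,A_{j-2}$. If $\varepsilon_j=0$ then $A_{j-1}=0$, and if $\varepsilon_j=1$ then $A^*_{j-1}=0$. On $[1,\zeta_2)$ we have $\langle A\rangle=g_1^+=g$ by Lemma 4.8. Therefore $g$ continues along $\varepsilon$, and

$$g^\varepsilon=\langle A^\varepsilon\rangle .$$

*Proof of (ii).* If $P\{N\ge j\}=0$, then $g_j^\pm=0$, so $g^\varepsilon$ extends both ways across $\zeta_j$. Otherwise $\Pi^{(j)}(1)=j!\,E\binom Nj>0$. Put $u_j=(t/j)^\alpha$. Laplace's method, with (4.7) and (4.11), gives

$$\mathsf J\psi_j^-(t)\sim i^{j-1}\,\Pi^{(j)}(1)\sqrt{\frac\gamma{2\pi ju_j}}\,\Bigl(c_0\bigl((1-\alpha)u_j\bigr)^pe^{-u_j}\Bigr)^j .$$

The same calculation for $\mathsf J\Delta(t/j)\sim\bar F(t/j)$ shows that the last parenthesis is equivalent to $\sqrt{2\pi u_j/\gamma}\,\bar F(t/j)$. Hence

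$$\mathsf J\psi_j^-(t)\sim\frac{i^{j-1}\Pi^{(j)}(1)}{\sqrt j}\Bigl(\frac{2\pi u_j}\gamma\Bigr)^{(j-1)/2}\bar F(t/j)^j.\tag{4.15}$$

For the two paths in (ii), the recursion (4.14) shows that $A^\varepsilon-A^{\varepsilon'}$ starts with $\pm x^{j-1}/(j-1)!$. Lemma 4.6 and (4.15) give the assertion, since the higher terms are $O(u^Ce^{-\zeta_{j+1}u})$.

*Proof of (iii).* Given $\rho$, the variable $\varepsilon_j$ is independent of $A_0,\dots,A_{j-2}$. By (4.14), the conditional mean $\bar A=E(A\mid\rho)$ satisfies $\bar A=1+\rho(1-e^{-x})\bar A$. Thus, as formal series and for any distribution of $\rho$,

$$EA=\sum_{l\ge0}E\rho^l\,(1-e^{-x})^l .\tag{4.16}$$

Suppose first that $\rho$ has the beta distribution with parameters $\theta$ and $1-\theta$. Then $\sum E\rho^lz^l=(1-z)^{-\theta}$, so $EA=e^{\theta x}$. In this case $\log(\rho/(1-\rho))$ has density $e^{\theta y}\sin(\pi\theta)/(\pi(1+e^y))$. Since

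$$\int_0^1\frac{e^{\theta y}\sin\pi\theta}{\pi(1+e^y)}\,d\theta=\frac1{y^2+\pi^2},$$

the Cauchy path is obtained by taking $\theta$ uniform on $(0,1)$. For that path,

$$EA=\int_0^1e^{\theta x}\,d\theta=\frac{e^x-1}x .$$

By (4.13), $Eg^\varepsilon$ is the transform of $\Pi(\phi_+)-\Pi(\phi_-)$, a function which does not depend on $n$. Lemmas 4.5 and 4.6 now give (2.2), because $\zeta_nu\le s_1t/2$ when $t/n$ is large.

Suppose that $N$ is unbounded and that another distribution of $\rho$ satisfies (2.2) for all $n$. If its series $EA$ first differed from $(e^x-1)/x$ at $x^{j-1}$, then for $n>j$ the error would have the exact order of (4.15), contradicting (2.2). So the two series coincide. By (4.16), the two distributions on $[0,1]$ have the same moments and are equal.

Finally, the median average corresponds to $\theta=1/2$, and $(e^x-1)/x-e^{x/2}=x^2/24+\cdots$. Formula (4.15) with $j=3$ then proves the Remark of Section 2. ∎
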